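\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\R}{\mathbf R}
\newcommand{\W}{\mathbf W}
\newcommand{\D}{\mathbf D}
\newcommand{\T}{\mathbf T}
\newcommand{\B}{\mathbf B}
\newcommand{\Y}{\mathbf Y}
\newcommand{\G}{\mathbf G}
\newcommand{\bS}{\mathbf S}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\z}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\brho}{\boldsymbol\rho}
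\newcommand{\bSig}{\boldsymbol\Sigma_\rho}
\newcommand{\trans}{^\top}

\title{Limits of the oracle approximation for large dimensional Spearman's rank correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the spectrum of Spearman's rank correlation matrix with that of its oracle version, which uses the true marginal distribution functions instead of ranks. The $n$ observations are i.i.d.\ in dimension $p$ with continuous margins. Wu and Wang proved that the L\'evy distance between the two spectral distributions vanishes when $p/n\to y\in(0,\infty)$. In this regime, we show that the optimal uniform rate is $n^{-1/3}$ if the population Spearman matrix has bounded norm, even if it is the identity. Without the norm bound, the optimal exponent lies between $3/11$ and $3/10$. Both lower bounds are constructed for $p=3\cdot2^d$. When $p/n\to\infty$, the two renormalized spectra agree asymptotically for every copula if $p=o(n^2)$. This condition is sharp: we give uncorrelated features whose oracle matrix obeys the semicircle law, while Spearman's matrix has a random limiting spectral distribution when $p/n^2\to\gamma\in(0,\infty)$.
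\end{abstract}

\section{Introduction}

Spearman's rank correlation matrix $\brho_n$ needs no moment assumption and is unchanged by increasing transformations of the features, which makes it attractive for high dimensional data. Its spectrum is hard to analyze directly, because each rank involves the whole sample. For independent features, Bai and Zhou \cite{BZ} obtained the Mar\v{c}enko--Pastur law, and Bao et al.\ \cite{BLPZ} and Chen and Wang \cite{CW} proved central limit theorems for linear spectral statistics. D\"ornemann et al.\ \cite{DFH} examined the effect of ties.

For dependent features, the usual method is to replace $\brho_n$ by an oracle matrix $\W_n$, which is a sample covariance matrix of independent vectors. Wu and Wang \cite[Theorem 2]{WW} justified this step for every population with continuous margins: if $p/n\to y\in(0,\infty)$, the L\'evy distance $L_n$ between the two empirical spectral distributions tends to zero almost surely. From this they derived the limiting spectral distribution (LSD) under Gaussian copulas. Bouchaud et al.\ \cite{BBES} used the same reduction for scale mixtures and latent variable models. Sharper comparisons have been obtained for particular models. Qiu et al.\ \cite[Lemma 2.2]{QLY} bound the differences of the eigenvalues by $O_P(n^{-1/2})$ in a factor model, and Karamikabir and Arashi \cite{KA} give an operator norm comparison for normal scores under Gaussian copulas.

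No rate is stated in \cite{WW}, but the proofs there yield $L_n=O_P\{(\log n/n)^{1/4}\}$ in general, and $L_n=O_P(n^{-1/3})$ for Gaussian copulas whose correlation matrix has bounded norm. Each normalized rank is within $O_P(n^{-1/2})$ of its oracle value, so one might expect the true rate to be $n^{-1/2}$. We know of no earlier lower bound for $L_n$, nor of a result on how large $p$ may be before the approximation fails.

In this paper, we obtain three results for i.i.d.\ observations with continuous margins.
\begin{itemize}
\item If $p/n\to y\in(0,\infty)$ and the population Spearman matrix has bounded norm, then $\E L_n=O(n^{-1/3})$ for every copula. For $p=3\cdot2^d$, this order is attained by uncorrelated features.
\item Without the norm bound, $\E L_n=O(n^{-3/11})$ in the same regime. For $p=3\cdot2^d$, there are copulas with $\E L_n\ge cn^{-3/10}$. We do not close the gap between these two exponents.
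\item If $p/n\to\infty$, the approximation holds on the scale of the semicircle law for every copula when $p=o(n^2)$. In an explicit model with $p$ divisible by $3$, it holds only then, and we identify the random LSD that appears when $p/n^2$ has a finite positive limit.
\end{itemize}

Section \ref{s2} defines the two matrices and bounds their difference. Section \ref{s3} gives an anti-concentration inequality for the eigenvalues of $\W_n$. The rates are in Section \ref{s4}, the case $p/n\to\infty$ is in Section \ref{s5}, and Section \ref{s6} compares the results. The Appendix contains the proofs.

\section{Spearman's rank correlation matrix and its oracle}\label{s2}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The empirical spectral distribution of a symmetric matrix $\bH$ is $F^{\bH}$, and $L(\cdot,\cdot)$ is the L\'evy distance. Limits are taken along a sequence of pairs $(n,p)$ with $n\to\infty$, and the population may change along the sequence. The positive constants $c,C$ may vary from line to line. They depend only on $y$ when $p/n\to y\in(0,\infty)$ is assumed, and are absolute otherwise.

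Throughout, $\X_1,\ldots,\X_n\in\mathbb R^p$, $n\ge2$, are i.i.d.\ with continuous marginal distribution functions $F_j$. They are the rows of $\X=(x_{ij})_{n\times p}$. Replacing $x_{ij}$ by $2F_j(x_{ij})-1$ almost surely preserves the ranks, so we assume that all margins are uniform on $[-1,1]$. The standardized ranking matrix, Spearman's matrix and the oracle matrix of \cite{WW} are then
\begin{align*}
\R=\sqrt{\frac3{n^2-1}}\Big(\sum_{k\ne i}\sign(x_{ij}-x_{kj})\Big)_{n\times p},\qquad
\brho_n=\frac1n\R\trans\R,\qquad \W_n=\frac3n\X\trans\X.
\end{align*}
The population Spearman matrix is $\bSig=\E\W_n$, and we put $L_n=L(F^{\brho_n},F^{\W_n})$. Note that $\tr\brho_n=p$ and $\tr\W_n\le3p$.

Let $\T$ be the $n\times p$ matrix with entries $T_{ij}=\sum_{k\ne i}\{\sign(x_{ij}-x_{kj})-x_{ij}\}$ and rows $\T_i$. Expanding $\R\trans\R$ gives $\D:=\brho_n-\W_n=\D_1+\D_2$, where
\begin{align}\label{dec}
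\D_1=\frac{3(\X\trans\T+\T\trans\X)}{n(n+1)},\qquad
\D_2=\frac{3\T\trans\T}{n(n^2-1)}-\frac{2\W_n}{n+1}.
\end{align}

\begin{proposition}\label{p1}
For all $n\ge2$ and $p\ge1$,
\begin{gather}
\E\|\R-\sqrt3\X\|_2^2\le2p,\qquad \E L_n^4\le16/n,\label{b1}\\
\E\|\D_2\|_*^2\le C\frac{p^2}{n^2},\qquad
\E\|\D\|_2^2\le C\Big(\frac pn\|\bSig\|+\frac{p^2}{n^2}\Big).\label{b2}
\end{gather}
\end{proposition}

The proof follows the two arguments of \cite{WW}, with the logarithm removed from one and the normality assumption from the other. If $p$ is unrestricted, a simple example shows that the rate $n^{-1/4}$ in \eqref{b1} is optimal.

\begin{example}\label{e1}
Let all $p=\lceil n^{1/4}\rceil$ features be equal. The only nonzero eigenvalues of $\brho_n$ and $\W_n$ are $p$ and $3pn^{-1}\sum_ix_{i1}^2$. Hence $L_n=\min\{1/p,\ p|3n^{-1}\sum_ix_{i1}^2-1|\}$, and the central limit theorem gives $\E L_n\ge cn^{-1/4}$ for large $n$.
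\end{example}

\section{Anti-concentration of the oracle eigenvalues}\label{s3}

Example \ref{e1} places spectral mass $1/x$ at a single large point $x$, which is all that the trace allows. When $p$ is proportional to $n$, each observation contributes a matrix of bounded norm to $\W_n$, and sampling noise spreads the large eigenvalues.

\begin{proposition}\label{p2}
Let $\bv_1,\ldots,\bv_n$ be i.i.d.\ random vectors of any dimension with $\|\bv_i\|_2\le1$. For $0<\eta\le x/2$, the number $N$ of eigenvalues of $\sum_i\bv_i\bv_i\trans$ in $[x-\eta,x+\eta]$ satisfies
\begin{align*}
\E N\le Cn\big(x^{-3/2}+\eta^{1/2}x^{-5/4}\big)+\sqrt n.
\end{align*}
\end{proposition}

For short intervals, the main term improves the trace bound by a factor $x^{-1/2}$, as in the Erd\H{o}s--Littlewood--Offord inequality \cite{Er}. The proof uses the rank-one resolvent formula familiar from Wegner estimates \cite{We}, but it needs no density for the distribution of $\bv_i$.

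\section{Rates of the oracle approximation}\label{s4}

We begin with the case in which $\|\bSig\|$ is bounded.

\begin{theorem}\label{t1}
Assume $p/n\to y\in(0,\infty)$. The following hold for all large $n$.
\begin{enumerate}
\item[(i)] Every population satisfies $\E L_n\le C(\|\bSig\|/n)^{1/3}$.
\item[(ii)] If $p=3\cdot2^d$ for an integer $d$, there is a population with $\bSig=\bI_p$ and $\Pr(L_n\ge cn^{-1/3})\ge c$.
\end{enumerate}
\end{theorem}

Part (ii) applies to every $y$, by taking $n=\lfloor p/y\rfloor$. The idea is to give $\W_n$ an eigenvalue with multiplicity of order $n$, and to concentrate a fixed share of the ranking error on $r$ directions of its eigenspace. Then about $r$ eigenvalues move by $r^{-1/2}$, and $\min(r/p,r^{-1/2})$ is largest when $r$ has order $n^{2/3}$.

The constructions use Archimedes' theorem that each coordinate of a uniform point on the sphere $\mathbb S^2$ is uniform on $[-1,1]$. This is a known way to build copulas with a given Spearman matrix; see \cite{WWW}. We also use the fact that $\mathbb S^k$ can be partitioned into any number $q$ of regions with equal area and diameter at most $C_kq^{-1/k}$ \cite{Le}. For $p=3\cdot2^d$, we index the features by $(\alpha,j)\in\{1,2,3\}\times\mathbb F_2^d$. The Walsh vectors $\chi_a=((-1)^{a\cdot j})_j$, $a\in\mathbb F_2^d$, are orthogonal and satisfy $\chi_a(j)\chi_b(j)=\chi_{a+b}(j)$.

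\begin{example}\label{e2}
Let $q=2^{d-2}$, and write the Walsh vectors as $\chi_{b,a}$ with $b\in\mathbb F_2^2$ and $a\in\mathbb F_2^{d-2}$. For $r=2^\ell$ with $\ell\le d-3$, let $\sigma(a)=(0,a_1,\ldots,a_\ell,0,\ldots,0)$. This map takes $r$ values, each $q/r$ times, and $a\mapsto a+\sigma(a)$ is a bijection.

Mapping a partition of $\mathbb S^3$ to $SO(3)$ by unit quaternions gives $q$ probability laws on $SO(3)$. Their average is the Haar measure, and their supports have diameter at most $\delta=Cq^{-1/3}$. For each of three classes, label these laws by $a\in\mathbb F_2^{d-2}$. The number $r$ and the three labelings are chosen in the proof.

To generate an observation, choose its class with probabilities $1/4,1/4,1/2$ and choose $a$ uniformly. We call the class together with $a$ its \emph{cell}. Draw a rotation $\mathbf O$ from the law of that cell, a uniform index $\beta$ modulo $3$, and independent uniform signs $\xi,\xi'$. With $\z=\xi\mathbf O\be_\beta$ and $\z'=\xi'\mathbf O\be_{\beta+1}$, the observation is
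\begin{align*}
\z\otimes\chi_{00,a},\qquad \z\otimes\chi_{10,a},\qquad
\frac{\z+\z'}2\otimes\chi_{01,a}+\frac{\z-\z'}2\otimes\chi_{11,a+\sigma(a)}
\end{align*}
in classes $1$, $2$ and $3$, respectively.
\end{example}

Next we remove the condition on $\bSig$. The worst-case exponent then lies strictly between $1/4$ and $1/3$.

\begin{theorem}\label{t2}
Assume $p/n\to y\in(0,\infty)$. The following hold for all large $n$.
\begin{enumerate}
\item[(i)] Every population satisfies $\E L_n\le Cn^{-3/11}$.
\item[(ii)] If $p=3\cdot2^d$, there is a population with $\|\bSig\|\le Cn^{1/5}$ and $\Pr(L_n\ge cn^{-3/10})\ge c$.
\item[(iii)] If $p=3\cdot2^d$, there is a population with $\|\bSig\|\le3$ and
$\Pr\{\sup_x|F^{\brho_n}(x)-F^{\W_n}(x)|\ge c\}\ge c$.
\end{enumerate}
\end{theorem}

By (iii), the L\'evy distance in \cite[Theorem 2]{WW} cannot be replaced by the Kolmogorov distance. Parts (ii) and (iii) come from one family.

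\begin{example}\label{e3}
Let $n^{4/5}\le m\le2^d$. Partition $\mathbb S^2$ into $m$ regions with equal area and diameter at most $\delta=Cm^{-1/2}$, and label them by distinct elements of $\mathbb F_2^d$. An observation is $\xi\z\otimes\chi_a$, where $\z$ is uniform on $\mathbb S^2$, $a$ is the label of its region, and $\xi$ is an independent uniform sign. We take $m=\lceil n^{4/5}\rceil$ for (ii) and $m=2^d$ for (iii).
\end{example}

\section{Limiting spectral distribution in ultra-high dimension}\label{s5}

The bound \eqref{b1} holds for every $p$, but it says little when $p/n\to\infty$, since almost all eigenvalues are then zero. As in Bai and Yin \cite{BY}, we study the remaining eigenvalues through the $n\times n$ matrices
\begin{align*}
\bS_n=\sqrt{\frac pn}\Big(\frac1p\R\R\trans-\bI_n\Big),\qquad
\bS_n^o=\sqrt{\frac pn}\Big(\frac3p\X\X\trans-\bI_n\Big).
\end{align*}
The following model is a version of the binary-spin model of \cite{BBES} with three dependent scales.

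\begin{example}\label{e4}
Let $p$ be divisible by $3$. Put $x_{i,(\alpha,j)}=|z_{i\alpha}|\,\varepsilon_{i\alpha j}$ for $\alpha\le3$ and $j\le p/3$, where the $\z_i$ are uniform on $\mathbb S^2$, the $\varepsilon_{i\alpha j}$ are uniform signs, and all are independent. Then $\bSig=\bI_p$ and $\|\X_i\|_2^2=p/3$.
\end{example}

To describe the limit, let $d\z$ be the uniform probability measure on $\mathbb S^2$. For a bounded measurable $V:\mathbb S^2\to\mathbb R$, let $\mu_V$ be the probability distribution whose Stieltjes transform at $\Im\zeta\ge2$ is $(s_1+s_2+s_3)/3$, where
\begin{align}\label{qve}
s_\alpha=\int\frac{3z_\alpha^2\,d\z}{V(\z)-\zeta-\sum_\beta z_\beta^2s_\beta},\qquad \Im s_\alpha\ge0,\quad \alpha\in\{1,2,3\}.
\end{align}
This is the usual type of equation for a Wigner matrix with a variance profile \cite{Sh}. Lemma \ref{l4} shows that $\mu_V$ is well defined. For $V=0$ the three $s_\alpha$ are equal, and $\mu_0$ is the semicircle law.

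Let $\mathbb B_1,\mathbb B_2,\mathbb B_3$ be jointly Gaussian Brownian bridges with $\E\mathbb B_\alpha(s)\mathbb B_\beta(t)=\Pr(|z_{1\alpha}|\le s,|z_{1\beta}|\le t)-st$, and define
\begin{align*}
\mathcal V(\z)=2\sum_{\alpha=1}^3|z_\alpha|\,\mathbb B_\alpha(|z_\alpha|).
\end{align*}

\begin{theorem}\label{t3}
Assume $p/n\to\infty$.
\begin{enumerate}
\item[(i)] If $p=o(n^2)$, then $L(F^{\bS_n},F^{\bS_n^o})\to0$ in probability for every sequence of populations.
\item[(ii)] In Example \ref{e4}, $F^{\bS_n^o}$ tends to the semicircle law in probability, while $F^{\bS_n}$ does so if and only if $p=o(n^2)$.
\item[(iii)] In Example \ref{e4}, if $p/n^2\to\gamma\in(0,\infty)$, then $F^{\bS_n}$ converges in distribution to the random measure $\mu_{\sqrt\gamma\mathcal V}$. Its second moment $1+\gamma\int\mathcal V^2d\z$ is non-constant and almost surely larger than $1$.
\end{enumerate}
\end{theorem}

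\section{Discussions}\label{s6}

The table collects the orders of the worst-case value of $\E L_n$. The lower bound in the first row is for $p=\lceil n^{1/4}\rceil$, and the others are for $p=3\cdot2^d$.
\begin{center}
\begin{tabular}{llll}
\toprule
Dimension & Population & Upper bound & Lower bound\\
\midrule
unrestricted & arbitrary & $n^{-1/4}$ & $n^{-1/4}$\\
$p/n\to y$ & arbitrary & $n^{-3/11}$ & $n^{-3/10}$\\
$p/n\to y$ & $\|\bSig\|$ bounded & $n^{-1/3}$ & $n^{-1/3}$\\
$p/n\to y$ & $\bSig=\bI_p$ & $n^{-1/3}$ & $n^{-1/3}$\\
\bottomrule
\end{tabular}
\end{center}
By the last row, no condition on $\bSig$ that admits the identity can give a uniform rate better than $n^{-1/3}$. Faster rates need further information on the copula. Our lower bounds for $p/n\to y$ use non-Gaussian copulas, so they do not settle the rate in the non-paranormal model. The exact exponent in the second row also remains open.

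Theorem \ref{t3} shows that the ranking error can change the LSD itself. In Example \ref{e4}, the errors of the empirical distribution functions are shared by many features and do not average out. They perturb the diagonal of $\R\R\trans/p$ by order $n^{-1/2}$, which matches the width $\sqrt{n/p}$ of the spectrum when $p$ has order $n^2$.

\section{Appendix}

We start with four lemmas. The first lists standard perturbation inequalities; see \cite[Appendix A]{BS} and \cite{Bh}.

\begin{lemma}\label{l1}
For symmetric $k\times k$ matrices $\bH,\bH'$, the distance $L=L(F^{\bH},F^{\bH'})$ satisfies
\begin{align*}
L\le\|\bH-\bH'\|,\qquad L^2\le\|\bH-\bH'\|_*/k,\qquad L^3\le\|\bH-\bH'\|_2^2/k.
\end{align*}
If $\bH=\Y\trans\Y$ and $\bH'={\Y'}\trans\Y'$, with $\Y,\Y'$ of equal size, have ordered eigenvalues $\lambda_i,\lambda_i'$, then
\begin{align*}
\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2\le\|\Y-\Y'\|_2^2,\qquad
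L^4\le\frac2{k^2}\tr(\bH+\bH')\|\Y-\Y'\|_2^2.
\end{align*}
\end{lemma}

\begin{lemma}\label{l2}
Let $\W,\D$ be symmetric $p\times p$ matrices, $0<t\le g$, and $k\ge1$ an integer. Assume that all eigenvalues of $\W$ within $g$ of $x$ are within $t/8$ of $x$, and let $\bP$ be their spectral projection. If $\bP\D\bP$ has at least $6k$ singular values $\ge t$ and $\|\D\|_2^2\le ktg/64$, then
\begin{align*}
L(F^{\W},F^{\W+\D})\ge\min(t/8,k/p),\qquad \sup_u|F^{\W}(u)-F^{\W+\D}(u)|\ge k/p.
\end{align*}
\end{lemma}

\begin{proof}
After changing the signs of $\W,\D,x$ if necessary, $\bu\trans\D\bu\ge t\|\bu\|_2^2$ on a $3k$-dimensional subspace of the range of $\bP$. Write $\D=\D'+\D''$, where $\D''$ is the spectral part of $\D$ for its $k$ eigenvalues of largest modulus. Then $\|\D'\|\le\sqrt{tg}/8$.

Let $\mathcal U_1$ be the intersection of the above subspace with $\ker\D''$, so that $\dim\mathcal U_1\ge2k$. Let $\mathcal U_2$ be spanned by the eigenvectors of $\W$ with eigenvalue above $x+g$. For $\bu\in\mathcal U_1$ and $\bv\in\mathcal U_2$, not both zero,
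\begin{align*}
(\bu+\bv)\trans\{\W+\D'-(x+t/4)\bI_p\}(\bu+\bv)
\ge\frac{5t}8\|\bu\|_2^2-\frac{\sqrt{tg}}4\|\bu\|_2\|\bv\|_2+\frac{5g}8\|\bv\|_2^2>0.
\end{align*}
So $\W+\D'$ has at least $\dim\mathcal U_2+2k$ eigenvalues above $x+t/4$, and adding $\D''$ lowers this number by at most $k$. Hence $F^{\W}(x+t/8)-F^{\W+\D}(x+t/4)\ge k/p$, which gives both claims.
\end{proof}

\begin{lemma}\label{l3}
Let $r,\tau>0$, and let $\B$ be a random matrix whose rank is at most a random number $M$. Assume
\begin{align*}
\E M^2\le C_0r^2,\qquad \E\|\B\|_2^2\le C_0r\tau^2,\qquad \E\|\B\|_*\ge r\tau/C_0.
\end{align*}
Then, for some $c_0>0$ depending only on $C_0$, with probability at least $c_0$ the matrix $\B$ has at least $c_0r$ singular values $\ge c_0\tau$.
\end{lemma}

\begin{proof}
Let $\theta=C_0^{-3/2}/2$, and let $Z$ count the singular values $\ge\theta\tau$. Since $\|\B\|_*\le\theta\tau M+Z^{1/2}\|\B\|_2$, the Cauchy--Schwarz inequality gives $\E Z\ge r/(4C_0^3)$. Also $\E Z^2\le C_0r^2$, so the Paley--Zygmund inequality applies.
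\end{proof}

\begin{lemma}\label{l4}
In Example \ref{e4}, let $p/n\to\infty$ and let $V$ be fixed, bounded and measurable. The system \eqref{qve} has a unique solution, and the empirical spectral distribution of $\bH(V)=\bS_n^o+\diag\{V(\z_i)\}$ tends to $\mu_V$ in probability. The second moment of $\mu_V$ is $1+\int V^2d\z$.
\end{lemma}

\begin{proof}
Fix $\Im\zeta\ge2$. The right side of \eqref{qve} maps $\{\Im s_\alpha\ge0,\ \alpha\le3\}$ into itself and has Lipschitz constant at most $1/4$ in the maximum norm. This gives existence and uniqueness.

Let $\G=(\bH(V)-\zeta\bI_n)^{-1}$, $\mathbf U_\alpha=\diag(z_{i\alpha}^2)$ and $\hat s_\alpha=3n^{-1}\tr(\G\mathbf U_\alpha)$. Let $\G'$ be the resolvent of the minor without observation $1$, padded with zeros. Then $\G-\G'=\G\be_1\be_1\trans\G/G_{11}$ has nuclear norm at most $1/\Im\zeta$. So deleting or replacing one observation changes $\hat s_\alpha$ by $O(1/n)$, and $\hat s_\alpha$ has variance $O(1/n)$ by the Efron--Stein inequality.

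The diagonal of $\bS_n^o$ vanishes. If $\mathbf b$ is its first column, then $G_{11}=\{V(\z_1)-\zeta-\mathbf b\trans\G'\mathbf b\}^{-1}$. Given $\z_1$ and the other observations, $\mathbf b$ is linear in the signs $\varepsilon_{1\alpha j}$. Its conditional covariance matrix $\mathbf C$ has entries
\begin{align*}
C_{kl}=\frac9{np}\sum_{\alpha,j}z_{1\alpha}^2\,x_{k,(\alpha,j)}x_{l,(\alpha,j)},\qquad k,l\ge2.
\end{align*}
Here $C_{kk}=3n^{-1}\sum_\alpha z_{1\alpha}^2z_{k\alpha}^2$, and the off-diagonal part has expected squared Frobenius norm $O(1/p)$. The conditional variance of $\mathbf b\trans\G'\mathbf b$ is at most $2\|\G'\|^2\|\mathbf C\|_2^2$. Therefore
\begin{align*}
\E\Big|\mathbf b\trans\G'\mathbf b-\sum_\beta z_{1\beta}^2\E\hat s_\beta\Big|\le C\big(\sqrt{n/p}+n^{-1/2}\big).
\end{align*}
Since $\E\hat s_\alpha=3\E(z_{1\alpha}^2G_{11})$, the vector $(\E\hat s_\alpha)$ solves \eqref{qve} up to $o(1)$, and by contraction it tends to $(s_\alpha)$. Now $n^{-1}\tr\G=\sum_\alpha\hat s_\alpha/3$, and $n^{-1}\E\|\bH(V)\|_2^2$ is bounded, which gives tightness. This proves the convergence to a probability distribution.

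Finally, as $\zeta\to\mathrm i\infty$, equation \eqref{qve} gives $s_\beta=-\zeta^{-1}+O(|\zeta|^{-2})$, and hence
\begin{align*}
\frac13\sum_\alpha s_\alpha=-\frac1\zeta-\frac{\int Vd\z}{\zeta^2}-\frac{1+\int V^2d\z}{\zeta^3}+O(|\zeta|^{-4}).
\end{align*}
This identifies the second moment.
\end{proof}

In all three constructions we use the identity
\begin{align}\label{sgn}
\sign(s-t)=\sign(s)I(|t|<|s|)-\sign(t)I(|t|>|s|),\qquad |s|\ne|t|.
\end{align}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
We have $\E R_{ij}^2=3\E x_{ij}^2=1$ and $\E\{\sign(x_{ij}-x_{kj})\mid\X_i\}=x_{ij}$. Thus $\E(\sqrt3x_{ij}R_{ij})=(n-1)/\sqrt{n^2-1}\ge1-1/n$, and $\E(R_{ij}-\sqrt3x_{ij})^2\le2/n$. Summing and using the last inequality of Lemma \ref{l1} proves \eqref{b1}.

Given $\X_i$, the entry $T_{ij}$ is a sum of $n-1$ bounded independent centered terms, so $\E T_{ij}^4\le Cn^2$. Hence $\E\|\T\|_2^4\le Cn^4p^2$, which gives the bound on $\D_2$.

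For $\D_1$, put $h(s,t)=\sign(s-t)-s$, so that $(\X\trans\T)_{jl}=\sum_{i\ne k}x_{ij}h(x_{il},x_{kl})$. The product of the terms indexed by $(i,k)$ and $(i',k')$ has mean zero unless $k=k'$ or $(i',k')=(k,i)$. The products with $\{i,k\}=\{i',k'\}$ contribute at most $8n^2$. Treating the others by conditioning on $\X_k$, we get
\begin{align*}
\E\|\X\trans\T\|_2^2\le8n^2p^2+n^3\sum_{l=1}^p\sup_t\|\E\{\X_1h(x_{1l},t)\}\|_2^2.
\end{align*}
For a unit vector $\bu$, we have $[\E\{\bu\trans\X_1h(x_{1l},t)\}]^2\le4\E(\bu\trans\X_1)^2\le4\|\bSig\|/3$. This completes \eqref{b2}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p2}}]
Replace the number of vectors by an independent Poisson variable with mean $n$. By interlacing, this changes $\E N$ by at most $\sqrt n$. Let $\W=\sum_i\bv_i\bv_i\trans$ be the new sum, let $\zeta=x+\mathrm i\eta$, and define
\begin{align*}
f(t)=\arctan\frac{t-x}\eta+\arctan\frac x\eta,\qquad J=\E\tr\{(\W-\E\W)f(\W)\}.
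\end{align*}
We bound $J$ from both sides.

On $[0,\infty)$ we have $0\le f\le\pi$. Also $f(0)=0$ and $f'\le1/x$ on $[0,x/2]$. Hence $f(t)^2\le2\pi^2t/x$ for $t\ge0$. Since $\E\tr\W\le n$ and $\E\|\W-\E\W\|_2^2=n\E\|\bv_1\|_2^4\le n$, the Cauchy--Schwarz inequality gives
\begin{align}\label{Jup}
J\le\sqrt2\,\pi nx^{-1/2}.
\end{align}

The Mecke formula \cite[Theorem 4.1]{LP} gives $\E\sum_i\phi(\bv_i,\W-\bv_i\bv_i\trans)=n\E\phi(\bv,\W)$ for bounded measurable $\phi$, where $\bv$ is an independent copy of $\bv_1$. Taking $\phi(\bv,\W)=\bv\trans f(\W)\bv$, we obtain
\begin{align*}
J=\E\sum_i\bv_i\trans\{f(\W)-f(\W-\bv_i\bv_i\trans)\}\bv_i.
\end{align*}
The divided differences of $f$ satisfy
\begin{align*}
\frac{f(a)-f(b)}{a-b}\ge\frac{\sin\{f(a)-f(b)\}}{a-b}=\frac{\eta}{|a-\zeta||b-\zeta|}.
\end{align*}
Fix $i$, and for $s\in[0,1]$ let $\W_s=\W-s\bv_i\bv_i\trans$ and $Q(s)=\bv_i\trans(\W_s-\zeta\bI)^{-1}\bv_i$. Let $(\lambda_k,\bu_k)$ be the eigenpairs of $\W_s$. Reading divided differences as derivatives at equal points, we have
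\begin{align*}
-\frac d{ds}\bv_i\trans f(\W_s)\bv_i
=\sum_{k,l}\frac{f(\lambda_k)-f(\lambda_l)}{\lambda_k-\lambda_l}(\bv_i\trans\bu_k)^2(\bv_i\trans\bu_l)^2\ge\eta|Q(s)|^2.
\end{align*}
The rank-one resolvent formula is $Q(s)=Q(0)/\{1-sQ(0)\}$, so $\int_0^1|Q(s)|^2ds\ge|Q(0)|^2/(1+|Q(0)|)$.

Let $\bP$ be the spectral projection of $\W$ for $[x-\eta,x+\eta]$, and put $w_i=\bv_i\trans\bP\bv_i$ and $A=\E\sum_iw_i$. Then $|Q(0)|\ge\Im Q(0)\ge w_i/(2\eta)$. Using the Cauchy--Schwarz inequality again,
\begin{align*}
J\ge\E\sum_i\frac{w_i^2}{2(2\eta+w_i)}\ge\frac{A^2}{2(2\eta n+A)}.
\end{align*}
Thus $A\le2J+2\sqrt{J\eta n}$. Since $A=\E\tr(\bP\W)\ge x\E N/2$, the result follows from \eqref{Jup}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Part (i) follows from \eqref{b2}, Lemma \ref{l1} and $\|\bSig\|\ge1$. For (ii), consider Example \ref{e2} with $r\le n$. Until $r$ is chosen in Step 4, no constant depends on it.

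\emph{Step 1: the population.} In class $3$, coordinate $(\alpha,j)$ equals $\chi_{01,a}(j)z_\alpha$ if $\chi_{10,\sigma(a)}(j)=1$, and $\chi_{01,a}(j)z'_\alpha$ otherwise. So in every class, given the cell and $\mathbf O$, this coordinate is distributed as $\xi O_{\alpha\beta}$. Averaging over $a$ makes $\mathbf O$ Haar distributed, and the margins are uniform.

Every observation has squared length $p/3$; write $\hat\X_i=\sqrt{3/p}\,\X_i$. The cells decompose $\mathbb R^p$ into orthogonal subspaces of dimension $3$, $3$ or $6$, according to the class. The probability of a cell is its dimension divided by $p$. Given the cell and $\mathbf O$, the vector $\hat\X_i$ is, up to sign, uniform on an orthonormal basis of that subspace. Hence $\E\hat\X_i\hat\X_i\trans=\bI_p/p$ and $\bSig=\bI_p$.

\emph{Step 2: the spectrum of $\W_n$ near $p/n$.} With probability tending to one, every cell has at most $n^{1/10}$ observations. On a cell with $N$ observations, $\W_n$ acts as $(p/n)\bH$, where $\bH=\sum_i\hat\X_i\hat\X_i\trans$. Each $\hat\X_i$ is, up to sign, within $\delta$ of a member of one fixed orthonormal basis. Replacing it by that member gives a matrix $\bH_0$ with integer eigenvalues and $\|\bH-\bH_0\|\le3N\delta$.

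Let $\Pi$ project onto the eigenspace of $\bH_0$ for the eigenvalue $1$. It annihilates all but at most six of the $N$ replacement vectors, so $\|\Pi(\bH-\bH_0)\Pi\|\le12\delta+N\delta^2$. Suppose that $\bH\bu=\lambda\bu$ with $\|\bu\|_2=1$ and $|\lambda-1|\le1/2$. From $(\bH_0-\lambda\bI)\bu=(\bH_0-\bH)\bu$ we get $\|\bu-\Pi\bu\|_2\le6N\delta$, and then
\begin{align*}
|\lambda-1|\,\|\Pi\bu\|_2\le12\delta+19N^2\delta^2.
\end{align*}
As $N^2\delta\to0$, with probability tending to one all eigenvalues of $\W_n$ within $p/(2n)$ of $p/n$ are within $C_1n^{-1/3}$ of $p/n$.

\emph{Step 3: the ranking error on this eigenspace.} Let $\mathcal I_1,\mathcal I_2,\mathcal I_3$ be the sets of observations of classes $1,2,3$ that are alone in their cells, and let $a_i$ be the label of observation $i$. For these observations, the $\hat\X_i$ are orthonormal eigenvectors of $\W_n$ with eigenvalue $p/n$. For each value $s$ of $\sigma$, put
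\begin{align*}
\mathcal J_s=\{i\in\mathcal I_3:\sigma(a_i)=s,\ \|\z_i-\be_1\|_2\le0.1,\ \|\z_i'-\be_2\|_2\le0.1\},\qquad n_s=|\mathcal J_s|\le q/r.
\end{align*}
If $n_s>0$, let $\bpsi_s=n_s^{-1/2}\sum_{i\in\mathcal J_s}\hat\X_i$. The matrix $\B=(\hat\X_l\trans\D\bpsi_s)_{l\in\mathcal I_2,\,s}$ has at most $r$ columns, and $\E\|\B\|_2^2\le C$ by \eqref{b2}. We claim that, for suitable labelings,
\begin{align}\label{nuc}
\E\|\B\|_*\ge c\sqrt r-C.
\end{align}
By \eqref{b2}, it suffices to consider $\D_1$. For $l\in\mathcal I_2$ and $i\in\mathcal I_3$, the orthogonality of the cells and \eqref{dec} give
\begin{align*}
\hat\X_l\trans\D_1\hat\X_i=\frac3{n(n+1)}(\T_l\trans\X_i+\T_i\trans\X_l).
\end{align*}

Multiply the observations $k\in\mathcal I_1$ by new independent uniform signs $\omega_k$. This preserves the law of the sample. By \eqref{sgn}, for $i\notin\mathcal I_1$ the row $\T_i$ is affine in $\omega$, and the coefficient of $\omega_k$ in coordinate $(\alpha,j)$ is
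\begin{align*}
-\sign(z_{k\alpha})\,\chi_{00,a_k}(j)\,I(|z_{k\alpha}|>|x_{i,(\alpha,j)}|).
\end{align*}
For a row of class $2$, the indicator does not depend on $j$. So $\T_l\trans\X_i$ does not depend on $\omega$. For a row $i$ of class $3$, the indicator equals
\begin{align*}
\frac{I_\alpha+I_\alpha'}2+\chi_{10,\sigma(a_i)}(j)\frac{I_\alpha-I_\alpha'}2,\qquad
I_\alpha=I(|z_{k\alpha}|>|z_{i\alpha}|),\quad I'_\alpha=I(|z_{k\alpha}|>|z'_{i\alpha}|).
\end{align*}
It follows that the part $\Y$ of $(\hat\X_l\trans\D_1\bpsi_s)$ which is linear in $\omega$ has entries
\begin{align*}
Y_{ls}=\frac{\omega_k\,p}{2n(n+1)\sqrt{n_s}}\sum_{i\in\mathcal J_s}\phi(i,k,l),\qquad
\phi(i,k,l)=\sum_\alpha z_{l\alpha}\sign(z_{k\alpha})(I'_\alpha-I_\alpha),
\end{align*}
if some $k\in\mathcal I_1$ has $a_k=a_l+s$, and $Y_{ls}=0$ otherwise. Comparing $\omega$ with $-\omega$ gives $\E\|\B\|_*\ge\E\|\Y\|_*-C$.

We have $|Y_{ls}|\le C/\sqrt{nr}$. The average of $Y_{ls}Y_{ls'}Y_{l's}Y_{l's'}$ over $\omega$ vanishes unless $s=s'$, $l=l'$ or $a_l+a_{l'}=s+s'$. There are at most $3n^2r$ such quadruples, so $\E\tr(\Y\trans\Y)^2\le C/r$.

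Call a triple $(i,k,l)$ good if $k\in\mathcal I_1$, $l\in\mathcal I_2$, $i\in\mathcal J_s$ with $s=a_k+a_l$, and $\z_k,\z_l$ are within $0.1$ of $(1,1,1)\trans/\sqrt3$ and $\be_1$, respectively. For a good triple, $\phi(i,k,l)=z_{l1}-z_{l2}\ge0.8$, and the same holds for every other $i\in\mathcal J_s$. So $\|\Y\|_2^2$ is at least $cn^{-2}$ times the number of good triples.

There are $q^2$ triples of cells with $a_k+a_l=\sigma(a_i)$. Three given cells of the three classes each contain exactly one observation with probability
\begin{align*}
2n(n-1)(n-2)(4q)^{-3}(1-1/q)^{n-3}\ge c.
\end{align*}
If the three labelings are chosen independently and uniformly at random, the rotations of these observations are independent and Haar distributed. The expected number of good triples is then at least $cn^2$. Fix labelings that achieve at least this average, so that $\E\|\Y\|_2^2\ge c$. H\"older's inequality
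\begin{align*}
\E\|\Y\|_2^2\le(\E\|\Y\|_*)^{2/3}\{\E\tr(\Y\trans\Y)^2\}^{1/3}
\end{align*}
now proves \eqref{nuc}.

\emph{Step 4: choice of $r$.} For $r$ above a constant, Lemma \ref{l3} applies with $M=r$ and $\tau=r^{-1/2}$. With probability at least $c_0$, the matrix $\B$ has at least $c_0r$ singular values $\ge t:=c_0r^{-1/2}$. Take $r$ to be the largest power of two with $t/8\ge C_1n^{-1/3}$, so that $r$ has order $n^{2/3}$.

We apply Lemma \ref{l2} with $x=p/n$, $g=p/(2n)$ and $k=\lfloor c_0r/6\rfloor$. Its spectral assumption holds by Step 2, and $\B$ is a compression of $\bP\D\bP$. Since $ktg\to\infty$, its bound on $\|\D\|_2^2$ holds with probability tending to one by \eqref{b2}. Both $t$ and $k/p$ have order $n^{-1/3}$, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
\emph{Part (i).} Replacing one observation changes $F^{\W_n}$ by at most $1/p$. Apply McDiarmid's inequality to its values and left limits at $O(n^{1/3})$ quantiles of $\E F^{\W_n}$. This shows that $\sup_x|F^{\W_n}(x)-\E F^{\W_n}(x)|\le n^{-1/3}$ on an event $\Omega_n$ with $\Pr(\Omega_n^c)\le1/n$ for large $n$. The summands of $\W_n$ have norm at most $3p/n$, so Proposition \ref{p2} applies after rescaling. On $\Omega_n$, for all $0<\eta\le x/2$, the fraction of eigenvalues of $\W_n$ in $[x-\eta,x+\eta]$ is at most
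\begin{align}\label{win}
C_1(x^{-3/2}+\eta^{1/2}x^{-5/4})+3n^{-1/3}.
\end{align}

Let $\lambda_k,\lambda_k'$ be the ordered eigenvalues of $\W_n,\brho_n$, and put $\Delta=p^{-1}\sum_k(\sqrt{\lambda_k}-\sqrt{\lambda'_k})^2$. By Lemma \ref{l1} and \eqref{b1}, $\E\Delta\le2/n$. Suppose that $\Omega_n$ holds and $n^{-3/11}\le\epsilon<L_n$. By the definition of the L\'evy distance, there are $x\ge0$ and more than $\epsilon p$ indices $k$ with
\begin{align*}
\min(\lambda_k,\lambda_k')\le x<x+\epsilon<\max(\lambda_k,\lambda_k'),
\end{align*}
where the larger eigenvalue always belongs to the same matrix. The trace bounds give $x\le3/\epsilon$.

Choose $C_2\ge2$ with $C_1(C_2^{-3/2}+C_2^{-5/4})\le1/4$. If $x\le C_2\epsilon^{-2/3}$, then
\begin{align*}
\Delta\ge\frac{\epsilon^3}{4(x+\epsilon)}\ge c\epsilon^{11/3}.
\end{align*}
Otherwise take $\eta=\epsilon^{1/3}$. For large $n$, the bound \eqref{win} is at most $\epsilon/2$, so at least $\epsilon p/2$ of the above indices satisfy $|\lambda_k-x|>\eta$. Since $x$ lies between $\lambda_k$ and $\lambda_k'$,
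\begin{align*}
\Delta\ge\frac\epsilon2\cdot\frac{\eta^2}{4(x+\eta)}\ge\frac{\epsilon^{8/3}}{32}\ge\frac{\epsilon^{11/3}}{32}.
\end{align*}
Hence $L_n\le n^{-3/11}+C\Delta^{3/11}$ on $\Omega_n$, and Jensen's inequality proves (i).

\emph{Parts (ii) and (iii).} In Example \ref{e3}, the margins are uniform. Both $\bSig$ and $\W_n$ are block diagonal with respect to the spaces $\mathbb R^3\otimes\chi_a$, and $\|\bSig\|\le p/m$. Let $N_a$ be the number of observations in region $a$, and put
\begin{align*}
\nu=\lceil n/m\rceil,\qquad r=n\nu^{-3/2},\qquad \tau=\nu/\sqrt n,\qquad M=\#\{a:N_a=\nu\}.
\end{align*}
By Stirling's formula, $\Pr(N_a=\nu)$ has order $\nu^{-1/2}$, so $\E M$ has order $r$. The variance of $M$ is $O(n)$ by the Efron--Stein inequality, and thus $\E M^2\le Cr^2$.

Block $a$ of $\W_n$ is $(p/n)\sum_{i\in a}\z_i\z_i\trans$. Its largest eigenvalue lies in $(pN_a/n)[1-\delta^2,1]$, and the other two are at most $pN_a\delta^2/n$. With probability tending to one, $\max_aN_a\le\sqrt n$. On this event, for large $n$, the eigenvalues of $\W_n$ within $g=p/(2n)$ of $x=p\nu/n$ are the top eigenvalues of the $M$ blocks with $N_a=\nu$. They are within $C\nu/m=o(\tau)$ of $x$.

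The corresponding unit eigenvectors are $\bpsi_a=\sqrt{3/p}\,\bw_a\otimes\chi_a$. Here $\bw_a$ does not depend on the signs $\xi_i$, and it can be chosen within $C\delta$ of every $\z_i$ in the region. Let $\Psi$ have these eigenvectors as columns. We check the assumptions of Lemma \ref{l3} for $\B=\Psi\trans\D\Psi$.

Condition on $N_a=\nu$, on the indices of these $\nu$ observations, and on their points $\z_i$. The other $\z_k$ are then i.i.d.\ and uniform outside the region. For $i$ in the region, an entry of $\T_i$ consists of $\nu-1$ bounded terms and, given $\X_i$, of $n-\nu$ independent bounded terms with mean $O(1/m)$. Its conditional second moment is at most $C(n+\nu^2)\le Cn$. The matrix $\X\Psi$ has squared norm at most $\nu p/3$, and its rows vanish outside the $M$ regions. Therefore
\begin{align*}
\E\|\Psi\trans\D_1\Psi\|_2^2\le Cn^{-4}\cdot\nu p\cdot\nu pn\,\E M\le Cr\tau^2.
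\end{align*}

For the lower bound, keep this conditioning and average over all signs $\xi_i$. By \eqref{sgn},
\begin{gather*}
\E_\xi(\bpsi_a\trans\D_1\bpsi_a)=b_a+\frac{2p\nu}{n(n+1)}\sum_{k\notin a}\varphi(\z_k),\\
\varphi(\bu)=\frac1\nu\sum_{i\in a}\z_i\trans\bw_a\sum_\alpha w_{a\alpha}\sign(z_{i\alpha})I(|u_\alpha|<|z_{i\alpha}|),
\end{gather*}
where $b_a$ is determined by the conditioning. A fixed fraction of the regions lie within $0.04$ of $(1,1,1)\trans/\sqrt3$. For such a region and large $n$, all coordinates of $\z_i$ and $\bw_a$ are in $[0.5,0.65]$, and $\z_i\trans\bw_a\ge0.9$. Then $\varphi\ge0.9$ on a fixed neighborhood of $\be_1$, and $\varphi\le0.65$ on a fixed neighborhood of $(1,1,0)\trans/\sqrt2$.

So the $\varphi(\z_k)$ are bounded and i.i.d.\ with variance at least $c$. By their second and fourth moments, $\E|b+\sum_k\varphi(\z_k)|\ge c\sqrt n$ for every constant $b$. Jensen's inequality gives $\E(|\bpsi_a\trans\D_1\bpsi_a|\mid N_a=\nu)\ge c\tau$. Summing the absolute diagonal entries yields $\E\|\Psi\trans\D_1\Psi\|_*\ge cr\tau$.

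Since $r\tau=\sqrt{n/\nu}\to\infty$ and $r\tau^2=\sqrt\nu\ge1$, the bound on $\D_2$ in \eqref{b2} shows that both estimates also hold for $\B$. Thus Lemma \ref{l3} applies. Take $t=c_0\tau$ and $k=\lfloor c_0r/6\rfloor$ in Lemma \ref{l2}. As $\nu\le n^{1/5}+1$, we have $t\le g$ and $\E\|\D\|_2^2\le C\nu=o(ktg)$. With probability at least $c$, we conclude that
\begin{align*}
L_n\ge c\min(\nu/\sqrt n,\ \nu^{-3/2}),\qquad \sup_u|F^{\brho_n}(u)-F^{\W_n}(u)|\ge c\nu^{-3/2}.
\end{align*}
For $m=\lceil n^{4/5}\rceil$, the number $\nu$ has order $n^{1/5}$, which gives (ii). For $m=2^d$, it is bounded, which gives (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
Since $\|\R\|_2+\sqrt3\|\X\|_2\le3\sqrt{np}$, we have $\|\bS_n-\bS_n^o\|_*\le3\|\R-\sqrt3\X\|_2$. Lemma \ref{l1} and \eqref{b1} give $\E L^2(F^{\bS_n},F^{\bS_n^o})\le3\sqrt{2p}/n$, which proves (i).

Now consider Example \ref{e4}. Let $\mathbb B_{n\alpha}(t)=n^{-1/2}\sum_k\{I(|z_{k\alpha}|<t)-t\}$, and define $\mathcal V_n$ from these processes in the same way as $\mathcal V$. We first show that
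\begin{align}\label{app}
\E\Big\|\bS_n-\bS_n^o-\frac{\sqrt p}n\diag\{\mathcal V_n(\z_i)\}\Big\|_*\le C\big(\sqrt n+\sqrt{p/n}\big).
\end{align}
Let $\E_z$ denote expectation given $\z_1,\ldots,\z_n$. Under this conditioning, the columns of $\X$ are independent and $\E_z\bS_n^o=\mathbf 0$. The entries of $\R$ are bounded by $\sqrt3$, and $\E(R_{ij}-\sqrt3x_{ij})^2\le2/n$. So $\E(R_{ij}R_{lj}-3x_{ij}x_{lj})^2\le C/n$. It follows that $\bS_n-\bS_n^o-\E_z\bS_n$ has expected squared Frobenius norm at most $C$, and hence expected nuclear norm at most $C\sqrt n$.

Put $\kappa_{i\alpha}=\#\{k:|z_{k\alpha}|<|z_{i\alpha}|\}$. By \eqref{sgn},
\begin{align*}
R_{i,(\alpha,j)}=\sqrt{\frac3{n^2-1}}\Big(\kappa_{i\alpha}\varepsilon_{i\alpha j}-\sum_{k:\,\kappa_{k\alpha}>\kappa_{i\alpha}}\varepsilon_{k\alpha j}\Big),
\end{align*}
and therefore
\begin{align*}
\frac1p\E_z\R\R\trans=\frac1{n^2-1}\sum_\alpha\Big\{\diag(\kappa_{i\alpha}^2+\kappa_{i\alpha})+\big(n-1-2\max(\kappa_{i\alpha},\kappa_{l\alpha})\big)_{n\times n}\Big\}.
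\end{align*}
The second matrix in braces is the difference of the positive semidefinite matrices with entries $2\min(n-\kappa_{i\alpha},n-\kappa_{l\alpha})$ and $n+1$. Its nuclear norm is thus at most $2n(n+1)$. For the first, $\kappa_{i\alpha}=n|z_{i\alpha}|+\sqrt n\,\mathbb B_{n\alpha}(|z_{i\alpha}|)$ and $\|\z_i\|_2=1$ give
\begin{align*}
\E\Big|\frac1{n^2-1}\sum_\alpha(\kappa_{i\alpha}^2+\kappa_{i\alpha})-1-\frac{\mathcal V_n(\z_i)}{\sqrt n}\Big|\le\frac Cn.
\end{align*}
These bounds prove \eqref{app}.

Let $p/n^2\to\gamma\in(0,\infty)$ and $V_n=(\sqrt p/n)\mathcal V_n$. By \eqref{app} and Lemma \ref{l1}, $L(F^{\bS_n},F^{\bH(V_n)})\to0$ in probability. By Donsker's theorem, $V_n$ converges in distribution in the supremum norm to the continuous process $\sqrt\gamma\mathcal V$. So for each $\epsilon>0$ there is a finite set of continuous functions such that, for large $n$, $V_n$ is within $\epsilon$ of this set with probability at least $1-\epsilon$.

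The map $V\mapsto F^{\bH(V)}$ is $1$-Lipschitz from the supremum norm to the L\'evy distance by Lemma \ref{l1}, and hence so is $V\mapsto\mu_V$. Applying Lemma \ref{l4} to the finite set gives $L(F^{\bH(V_n)},\mu_{V_n})\to0$ in probability. The continuous mapping theorem then gives the convergence in (iii).

For $\z$ near $(1,1,1)\trans/\sqrt3$, the function $\bu\mapsto\sum_\alpha|z_\alpha|I(|u_\alpha|<|z_\alpha|)$ takes different values near $\be_1$ and near $(1,1,0)\trans/\sqrt2$. So $\mathcal V(\z)$ has positive variance there. Consequently $\int\mathcal V^2d\z$ is a nonzero, nonnegative combination of independent $\chi_1^2$ variables. It is non-constant and almost surely positive, which completes (iii).

For (ii), Lemma \ref{l4} with $V=0$ gives the limit of $F^{\bS_n^o}$, and (i) shows that $p=o(n^2)$ is sufficient. If $p\ne o(n^2)$, pass to a subsequence with $p/n^2\to\gamma\in(0,\infty]$. For finite $\gamma$, part (iii) excludes the semicircle law.

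For $\gamma=\infty$, multiply \eqref{app} by $n/\sqrt p$ and use $\E\|\bS_n^o\|_*\le Cn$. This shows that $n\bS_n/\sqrt p-\diag\{\mathcal V_n(\z_i)\}$ has expected nuclear norm $o(n)$. If $F^{\bS_n}$ tended to the semicircle law, the empirical distribution of the $\mathcal V_n(\z_i)$ would tend to the point mass at zero. By exchangeability, $\mathcal V_n(\z_1)\to0$ in probability. This contradicts the central limit theorem given $\z_1$, because $\mathcal V$ has positive variance on an open set.
\end{proof}

\end{document}
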